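# Long-run value and duality for polyhedral differential inclusions with state constraints and bounded cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider autonomous differential inclusions in $\mathbb R^n$ with a polyhedral graph, bounded velocity sets and polyhedral state constraints. The running cost is convex, bounded and uniformly continuous. On the relative interior of the viability kernel, we prove that the normalized discounted value converges to the optimal long-run average cost. So do the values of the Bolza problems with this kernel as target and a normalized weight $(T-t)^{k-1}$, $k\ge n$. No controllability, stability, Slater condition or compactness of the state set is assumed. The bound $k\ge n$ is sharp, and $k=1$ suffices for a bounded state set. For polyhedral costs, an exact finite-dimensional dual problem gives the minimum of the long-run value over all initial states.

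**Key words and phrases:** *Polyhedral mapping, state constraints, limit value, vanishing discount, conjugate variable, duality*
**Math. Subj. Class.:** *Primary: 49N15, 34A60, Secondary: 49L20, 40E05*

---

# 1 Introduction

This paper studies, for large $T$, the problem of Bolza type

$$I_T^k(x(\cdot))=\frac{k}{T^k}\int_0^T (T-t)^{k-1}g(x(t),\dot x(t))\,dt\to\inf,\tag{1}$$

$$\dot x(t)\in a(x(t)),\tag{2}$$

$$x(0)=x_0,\quad x(T)\in M,\tag{3}$$

$$x(t)\in F,\tag{4}$$

where $k$ is a positive integer and $a$ is a multivalued mapping in $\mathbb R^n$. Put $Z=\{(x,y):x\in F,\ y\in a(x)\}$. Our assumptions are:

**(H1)** $Z$ is a convex polyhedron, and each set $a(x)$, $x\in F$, is bounded.

**(H2)** $g:Z\to\mathbb R$ is convex, bounded and uniformly continuous.

A *trajectory* is a locally absolutely continuous solution of (2), (4) on $[0,\infty)$. The target $M$ is the viability kernel, that is, the convex set of initial points of trajectories. We assume $M\ne\emptyset$. Condition (3) thus says that the process can be continued forever.

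Let $V_T^k(x_0)$ be the value of (1)–(4). Taking infima over the trajectories from $x_0$, put

$$V_\delta(x_0)=\inf\ \delta\int_0^\infty e^{-\delta t}g(x,\dot x)\,dt,\qquad \gamma(x_0)=\inf\ \limsup_{T\to\infty}\frac1T\int_0^Tg(x,\dot x)\,dt .$$

The sufficient conditions and duality theorems of Mahmudov and Çiçek [1] certify an arc on a finite interval. We ask whether the optimal values have a limit, and whether one trajectory can be nearly optimal for all distant horizons.

In Section 2 we answer both questions under (H1), (H2). If $x_0\in\operatorname{ri}M$ and $k\ge n$, then $V_T^k(x_0)$ and $V_\delta(x_0)$ converge to $\gamma(x_0)$ as $T\to\infty$ and $\delta\downarrow0$. For bounded $Z$ every $k\ge1$ is allowed.

In Section 3, for polyhedral $g$, we express $\min_M\gamma$ as the value of a linear program. It is built from exponential solutions of the conjugate system of [1].

In Section 4 we show that the result of Section 2 can fail for every $k<n$. It can also fail if $g$ is unbounded, if $g$ is not uniformly continuous, or if $Z$ is merely convex.

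Limit values are known to exist under controllability assumptions [2], and under compactness together with nonexpansivity [3,4]. Uniform convergence of $V^1_T$ is equivalent to uniform convergence of $V_\delta$, but pointwise limits may differ [5]. Linear programming methods for these limits are developed in [6,7]. Turnpikes which move linearly or depend on the initial state are studied in [8,9]. Our systems may be unstable and uncontrollable, and their optimal trajectories may have to grow exponentially.

In discrete time, Karimov, Ouaknine and Worrell [10] proved that a polyhedral relation with an infinite orbit has an exponential-polynomial orbit. The first part of the proof of Lemma 2.1 and the attainment statement of Theorem 3.1 are continuous-time relatives of that theorem. The initial state is free there, whereas our main theorem prescribes it.

We borrow linear programming over the field of rational functions from [11], and the use of Laplace transforms of positive functions from oscillation theory [12]. The pointwise estimate in Lemma 1.5 adapts an averaging argument of Borwein and Erdélyi [13].

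Below, inequalities and suprema of measurable functions are understood almost everywhere, and $C$ denotes varying constants.

**Definition 1.1:** 1) Let $P(s)=sP_1-P_0$ be a real matrix with $N$ columns, where $P_1$ is injective. The *slack* of a locally absolutely continuous function $z$ is $w=P(D)z$, $D=d/dt$. For a set $I$ of rows, $P_I$ is the corresponding submatrix.

2) A *relation on $I$* is a rational row vector $f(s)$ with $fP=0$ and $f_i=0$ for $i\notin I$.

3) A *quasi-polynomial* is a finite sum of terms $t^je^{\mu t}\xi$ with real $\mu$. The largest $\mu$ that occurs is its *leading exponent*. A *trigonometric polynomial* is a finite sum of terms $K_\zeta e^{\zeta t}$ with $\operatorname{Re}\zeta=0$.

Write $\hat w(s)=\int_0^\infty e^{-st}w\,dt$. If $z$ and $w$ grow at most exponentially, then $P\hat z=\hat w+P_1z(0)$ for large $s$. Hence a relation on $I$ satisfies

$$f(s)\big(\hat w(s)+P_1z(0)\big)=0.\tag{5}$$

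By analytic continuation, (5) holds in every open right half-plane where the $\hat w_i$, $i\in I$, converge absolutely.

**Lemma 1.1:** Let $\mu\in\mathbb R$, $i\in I$, and let $l\ge1$ be an integer.

i) One of the following holds.

- There is a function $z=e^{\mu t}\times(\text{vector polynomial})$ with $w_I\ge0$ and $w_i\ge t^{l-1}e^{\mu t}$ for large $t$.
- There is a polynomial relation $f$ on $I$, nonnegative just to the right of $\mu$, such that $f_i$ vanishes at $\mu$ to order less than $l$.

ii) Suppose that for all $s$ close to $\mu$ on one side, no real $\xi$ satisfies $0\ne P_I(s)\xi\ge0$. Then there is a polynomial relation $f$ on $I$, of minimal support, with $f\ge0$ and $f_i>0$ close to $\mu$ on that side.

**Proof.** i) Order the field $\mathbb R(s)$ by the sign just to the right of $\mu$. Linear programming duality holds over every ordered field. The problems

$$\min\{\tau\ge0: P_I\xi+\tau\mathbf 1\ge(s-\mu)^{-l}e_i\},\qquad \max\{(s-\mu)^{-l}f_i: f\ge0,\ fP_I=0,\ \textstyle\sum f_j\le1\}$$

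are feasible, so they have solutions and a common value. The solution $f$ has no pole at $\mu$. If the value has a pole at $\mu$, we multiply $f$ by a common denominator positive at $\mu$ and obtain the second alternative.

Otherwise take $z(t)=(l-1)!\operatorname{Res}_\mu e^{st}\xi(s)$. If a rational function $h$ is bounded below as $s\downarrow\mu$, then $\operatorname{Res}_\mu e^{st}h(s)\ge0$ for large $t$. This gives the first alternative.

ii) Order the field by the given side. The system $0\ne P_I\xi\ge0$ has no solution over this field, since a solution could be evaluated at nearby points. By Stiemke's theorem the cone $\{f\ge0:fP_I=0\}$ contains a strictly positive vector. Take an extreme ray with $f_i>0$ and clear denominators. $\blacksquare$

For a scalar function $w\ge0$ put $a_j=\int_0^\infty t^jw\,dt/j!$. If $a_0$ and all $a_j$ with $j<l$ are finite, Taylor's formula gives

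$$\hat w(s)=\sum_{j<l}a_j(-s)^j+(-s)^l\rho_l(s),\qquad 0\le\rho_l(s)\uparrow a_l\le\infty,\quad s\rho_l(s)\to0\quad(s\downarrow0).\tag{6}$$

**Lemma 1.2:** Let finitely many functions $w_i\ge0$ satisfy $\hat w_i(\mu)<\infty$. Let $f_i$ be polynomials, positive just to the left of $\mu$, such that $\sum f_i\hat w_i$ is a polynomial for $s>\mu$. Then all $\hat w_i$ converge at some $s<\mu$.

**Proof.** We may take $\mu=0$. Write $f_i=(-s)^{k_i}h_i$ with $h_i(0)>0$, and let $a_{ij}$ be the moments of $w_i$ defined above.

Suppose $a_{ij}<\infty$ whenever $j+k_i<l$. Insert (6) and divide by $(-s)^l$. We find that $\sum_{k_i\le l}h_i\rho_{i,l-k_i}$ equals a rational function plus $O(1)$. The sum is $o(1/s)$, so the rational function has no pole at $0$. Hence every $\rho_{i,l-k_i}$ is bounded. By induction all moments are finite.

The given identity therefore holds for the formal Taylor series. Put $c_l=\sum_ia_{i,l-k_i}$ and $q=\max\deg h_i$. Comparison of coefficients gives $c_l\le C(c_{l-1}+\dots+c_{l-q})$ for large $l$. Thus the moments grow at most geometrically, and $\int e^{\varepsilon t}w_i\,dt=\sum_ja_{ij}\varepsilon^j<\infty$ for small $\varepsilon>0$. $\blacksquare$

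**Definition 1.2:** Let orders $m_i\in\mathbb Z\cup\{-\infty\}$ be given for the rows of a set $U$. Let $\zeta\in\mathbb C$ and $\pi=s-\zeta$. A complex relation $f$ on $U$ is *admissible at $\zeta$* if each $f_i$ is a finite sum $\sum_{j\ge m_i}f_{ij}\pi^j$.

**Lemma 1.3:** Let $Y$ be a rational vector. Suppose that the constant Laurent coefficient of $fY$ at $\zeta$ vanishes for every admissible $f$. Then there is a rational $\xi$ with $(P\xi-Y)_i=O(\pi^{1-m_i})$ for $i\in U$. For $m_i=-\infty$ this means $(P\xi)_i=Y_i$.

**Proof.** Applying the hypothesis to $\pi^lf$, $l\ge0$, gives $fY=O(\pi)$.

Let $J=\{i:m_i=-\infty\}$. For a polynomial relation on $J$ negative $l$ are also allowed, so $fY=0$. Thus $Y_J$ is in the range of $P_J$, and we may assume $Y_J=0$.

Multiply each of the other $q$ rows of $P_U$ and $Y$ by $\pi^{m_i}$. Let $L\subset\mathbb C(s)^q$ consist of these components of the vectors $P\xi$ with $P_J\xi=0$. Let $\mathcal O$ be the principal ideal domain of rational functions regular at $\zeta$. Then $L^\perp\cap\mathcal O^q$ is a direct summand of $\mathcal O^q$. Choose a basis $f^j$ of it and vectors $e_l\in\mathcal O^q$ with $f^je_l=\delta_{jl}$.

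Up to a unit of $\mathcal O$, each $f^j$ extends to an admissible relation. Hence $f^jY=O(\pi)$, while $Y-\sum_j(f^jY)e_j\in L$. $\blacksquare$

**Lemma 1.4:** Consider either the class of smooth functions on $[0,\infty)$ all of whose derivatives have polynomial growth, or the class for which all derivatives decrease faster than every power. If $z$ is smooth and $P_I(D)z$ is in the class, then $P_I(D)z=P_I(D)z_1$ for some $z_1$ in the class.

**Proof.** The Smith normal form and factorization reduce the question to scalar equations $(D-\zeta)\xi=h$. For $\operatorname{Re}\zeta>0$ integrate from $\infty$, and for $\operatorname{Re}\zeta<0$ integrate from $0$. For $\operatorname{Re}\zeta=0$ integrate from $0$ in the first class and from $\infty$ in the second. Finally take real parts. $\blacksquare$

The next lemma converts integral bounds into pointwise bounds.

**Lemma 1.5:** Let $z$ be Lipschitz on $[T,4T]$. There are a Lipschitz function $\tilde z$ with the same end values and a function $0\le\chi\le1$, vanishing on $[5T/4,15T/4]$, such that in every row

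$$|\tilde w_i-\chi w_i|\le\frac CT\int_T^{4T}|w_i|\,dt.$$

Here $C$ depends only on the size of the matrix $P$.

**Proof.** We admit only functions whose slack vanishes in those rows where $w_i\equiv0$. Rescale the other rows so that $\int_T^{4T}|w_i|\,dt=T$.

For an interval $\Delta$, let $S(\Delta)$ be the space of square integrable slacks of such functions. Let $S_0(\Delta)$ correspond to the functions vanishing at both ends. Since $P_1$ is injective, a function depends continuously on its slack and initial value. Hence $S_0(\Delta)$ is closed in $L^2$. Its orthogonal complement $S_1(\Delta)$ in $S(\Delta)$ has dimension at most $2N$. Restriction maps $S_1(\Delta)$ into $S_1(\Delta')$ for $\Delta'\subset\Delta$.

Take an orthonormal basis $e_j$ of $S_1([0,l])$ and let $u\in S_1(\Delta)$. By translation invariance,

$$|u(t)|^2\le\|u\|_{L^2}^2\sum_j|e_j(\tau)|^2$$

for almost all $(t,\tau)$ with $0\le\tau\le l$ and $[t-\tau,t-\tau+l]\subset\Delta$. Integrating in $\tau$ and letting $l$ vary, we get

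$$|u(t)|^2\le 2N\|u\|_{L^2}^2/\operatorname{dist}(t,\partial\Delta).$$

For $0\le h\le T/4$ put $\Delta_h=[T+h,4T-h]$ and $d_h=\operatorname{dist}(\cdot,\partial\Delta_h)$. On $\Delta_h$ write $w=w^h+u^h$ with $w^h\in S_0(\Delta_h)$ and $u^h\in S_1(\Delta_h)$. Since $\|u^h\|_{L^2}^2=(u^h,w)$,

$$|u^h(t)|\le2N\,d_h(t)^{-1/2}Q(h),\qquad Q(h)=\int_{\Delta_h}|w|\,d_h^{-1/2}dt.$$

For each $t$ we have $\int\mathbf 1_{\Delta_h}(t)\,d_h(t)^{-1/2}dh\le\sqrt T$. Therefore $Q(h)\le C\sqrt T$ on a set of $h$ of measure at least $T/8$.

Extend $w^h$ and $u^h$ by zero. They are measurable in $h$, because the $w^h$ are projections onto nested subspaces. The mean of $w^h$ over the chosen set belongs to $S_0([T,4T])$. Subtract the corresponding function from $z$. The new slack is $\chi w$ plus the mean of $u^h$, where $\chi$ is the mean of $1-\mathbf 1_{\Delta_h}$. The mean of $u^h$ is bounded by $C$. $\blacksquare$

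**Lemma 1.6:** Under (H1), (H2), $g$ is a uniform limit on $Z$ of polyhedral convex functions.

**Proof.** Write $Z=\operatorname{co}\{z_1,\dots,z_q\}+K$ with a polyhedral cone $K$, and extend the $z_j$ to a dense sequence in $Z$. Being bounded and convex, $g$ is nonincreasing along $K$. Thus the polyhedra

$$Q_l=\operatorname{co}\{(z_j,g(z_j)):j\le l\}+K\times\mathbb R_+$$

lie in $\operatorname{epi}g$. Their support functions increase to that of $\operatorname{epi}g$. All these support functions have the polar of $K\times\mathbb R_+$ as domain, and are continuous on it [14, Theorems 10.2, 20.5].

By Dini's theorem, $\operatorname{epi}g\subset Q_l+[-\varepsilon,\varepsilon]^{2n+1}$ for large $l$. The last set is the epigraph of a polyhedral function. By uniform continuity of $g$, this function tends to $g$ uniformly on $Z$ as $\varepsilon\to0$. $\blacksquare$

# 2 Existence of the limit value.

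**Theorem 2.1:** Assume (H1), (H2). Let $k\ge n$, or let $Z$ be bounded and $k\ge1$. Then

$$\lim_{T\to\infty}V^k_T(x_0)=\lim_{\delta\downarrow0}V_\delta(x_0)=\gamma(x_0),\qquad x_0\in\operatorname{ri}M,$$

uniformly on compact subsets of $\operatorname{ri}M$.

Moreover, for each such $x_0$ and each $\varepsilon>0$ there are a trajectory from $x_0$ and a real trigonometric polynomial $q$, with constant term less than $\gamma(x_0)+\varepsilon$, such that $g(x(t),\dot x(t))\le q(t)$ for large $t$. This trajectory is $2\varepsilon$-optimal for all large $T$ and all small $\delta$.

A limit of nearly optimal trajectories need not be nearly optimal, since a finite resource may be spent later and later. Lemma 2.2 will record what is lost in the limit, and Lemma 2.3 will show that the loss can be recovered.

All quantities in the theorem are stable under uniform changes of $g$. By Lemma 1.6 we may assume that $g$ is polyhedral and $0\le g\le1$. Write

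$$\{(x,y,r):(x,y)\in Z,\ g(x,y)\le r\le1\}=\{(x,y,r):By-Ax+cr+d\ge0\},\tag{7}$$

where the first inequality is $r\ge0$. For $z=(x,\theta,v)\in\mathbb R^{n+2}$ define

$$w=P(D)z=\big(B\dot x-Ax+c\dot v+d\theta,\ \ \theta,\ \ \dot\theta,\ \ -\dot\theta\big).$$

Call $z$ a *motion* if $w\ge0$ on $[0,\infty)$. Along a motion $\theta$ is constant and $0\le w_1=\dot v\le\theta$. Motions with $\theta=1$ are trajectories together with a function $v$ satisfying $g\le\dot v\le1$.

Motions form a convex cone, invariant under forward shifts and closed under locally uniform convergence. By (H1), $P_1y\ge0$ implies $y=0$. Hence $P_1$ is injective and $|\dot z|\le C|z|$ along motions. In particular, a series of motions with absolutely summable initial values converges to a motion.

For $\operatorname{Re}\zeta=0$ and small $\delta>0$ put $\kappa_\delta(t)=\delta e^{(\zeta-\delta)t}$. For a rational function $h$, let $[h]_\delta(t)$ be the sum of the residues of $e^{st}h(s)\,\delta/(\pi+\delta)$ at $\zeta$ and $\zeta-\delta$. Clearly $P(D)[\xi]_\delta=[P\xi]_\delta$, and

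$$[h]_\delta=h(\zeta-\delta)\,\kappa_\delta\quad\text{if $h$ is regular at }\zeta.\tag{8}$$

A principal part at $\zeta$ contributes the convolution over $[0,t]$ of $\kappa_\delta$ with $\operatorname{Res}_\zeta e^{st}h$. So if $h=u\pi^{-m}+O(\pi^{1-m})$ with $m\ge1$, then

$$|[h]_\delta(t)|\le C\min\{1,\delta(1+t)\}(1+t)^{m-1},\qquad [h]_\delta(t)=\frac{u\,e^{\zeta t}t^{m-1}}{(m-1)!}+o(t^{m-1}).\tag{9}$$

The first estimate is uniform in $\delta$. The second holds for fixed $\delta$ as $t\to\infty$.

**Lemma 2.1:** The rows split into sets $I_\infty,I_+,I_0,I_-$. The rows of $U=I_+\cup I_0\cup I_-$ have orders

$$1\le m_i\le n+1\ \text{ on }I_+,\qquad m_i=-n_i\in\{0,-1,\dots\}\ \text{ on }I_0,\qquad m_i=-\infty\ \text{ on }I_-,$$

with the following properties.

i) Every motion satisfies $\hat w_i(s)\le C|z(0)|s^{-m_i}$ for $i\in I_+$, $0<s\le1$. It also satisfies $\int_0^\infty(1+t)^lw_i\,dt\le C_l|z(0)|$ for $i\in I_0\cup I_-$ and integers $0\le l\le-m_i$.

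ii) There are $\sigma>0$ and a motion $\bar z$ with $\bar w_i\ge e^{\sigma t}$ on $I_\infty$ and $\bar w_i\ge(1+t)^{m_i-1}$ on $I_+$.

iii) For each $R\ge1$ there is a motion with $|z(0)|\le C$ and $w_i\ge R^{-n_i-1}$ on $[0,R]$ for all $i\in I_0$.

**Proof.** Let $\sigma_i$ be the supremum of the leading exponents of $w_i$ over quasi-polynomial motions, with $\sup\emptyset=-\infty$. A quasi-polynomial whose slack is eventually nonnegative becomes a motion after a shift. Put $I_\infty=\{i:\sigma_i>0\}$ and let $U$ be its complement. By adding motions we obtain, for any real $s$, a quasi-polynomial motion whose leading exponents exceed $s$ in all rows with $\sigma_i>s$.

We first show that along any motion the abscissa of convergence $\alpha_i$ of $\hat w_i$ is at most $\max\{\sigma_i,0\}$. Suppose not, and let $\mu>0$ be the largest offending $\alpha_i$. Put $J=\{i:\sigma_i\le\mu\}$ and $J'=\{i:\sigma_i<\mu\}$. Then $\alpha_i\le\mu$ on $J$.

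Apply Lemma 1.1 i) to $J$, a row $i\in J'$ and $l=1$. In the first alternative we could add a motion growing faster outside $J$ and get $\sigma_i\ge\mu$. So the second holds, and (5) gives $\hat w_i(\mu)<\infty$.

For the same reason, no function $e^{st}\xi$ with $s$ slightly below $\mu$ has a nonzero nonnegative slack on $J'$. Summing the relations of Lemma 1.1 ii) and applying Lemma 1.2, we get $\alpha_i<\mu$ on $J'$. This is a contradiction. Thus (5) holds for $\operatorname{Re}s>0$ for all relations on $U$.

For $i\in U$, let $l_i$ be the least order of vanishing of $f_i$ at $0$ among polynomial relations on $U$ that are nonnegative just to the right of $0$. The hypothesis of Lemma 1.1 ii) holds for $U$ on that side, again by the definition of $\sigma_i$. A relation of minimal support is proportional to a vector of minors of $P$. The column of $v$ is $s$ times a constant vector, so we may divide it by $s$, after which all minors have degree at most $n+1$. Hence $l_i\le n+1$. By (5), $\hat w_i(s)\le C|z(0)|s^{-l_i}$ for $0<s\le1$.

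Put $I_+=\{i\in U:l_i\ge1\}$ and $m_i=l_i$ there. For $I=U$, $\mu=0$, $l=m_i$, the first alternative of Lemma 1.1 i) must hold. Adding these polynomials to a motion that grows exponentially on $I_\infty$, and shifting, we obtain ii).

For the other rows of $U$, let $-m_i$ be the supremum of the integers $l$ such that $\int t^lw_i\,dt<\infty$ for all motions. This defines $I_0$ and $I_-$. If the uniform bound in i) failed, a series of motions would have an infinite moment. So i) holds.

To prove iii), let $f$ be real and admissible at $0$, with

$$f_i=O(s^{m_i+1})\ \text{ on }I_+,\qquad f_i=b_i(-s)^{-n_i}+O(s^{1-n_i}),\quad b_i\ge0,\ \text{ on }I_0.$$

In (5), expand the rows of $I_0$ by (6) with $l=n_i+1$, and expand the rows of $I_-$ to a high order. After division by $-s$, the sum $\sum b_i\rho_{i,n_i+1}$ equals a rational function plus $O(1)$. It is $o(1/s)$, hence bounded. This holds for every motion, so the maximality of $n_i$ forces $b=0$.

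Apply Stiemke's theorem to the linear space of coefficient vectors $(f_{i,m_i})$ of the real admissible relations, and then use Lemma 1.3. We obtain a real rational $\xi$ with

$$(P\xi)_i=O(s^{-m_i})\text{ on }I_+,\qquad (P\xi)_i=b_i'(-s)^{n_i}+O(s^{n_i+1})\text{ on }I_0,\qquad (P\xi)_i=0\text{ on }I_-,$$

where all $b_i'>0$. By (8), (9) and ii), $[\xi]_\delta+C\bar z$ is a motion for $0<\delta\le\delta_0$. Its initial value is bounded, and its slack on $I_0$ is at least $\frac12b_i'\delta^{n_i+1}e^{-\delta t}$. Take $\delta=\delta_0/R$ and multiply by a constant. $\blacksquare$

The row $w_1$ is bounded along every motion and equals $1$ along some motion. Hence $1\in I_+$ and $m_1=1$. Put $\nu=\max m_i\le n+1$. If $Z$ is bounded, all slacks of motions are bounded and $\nu=1$.

Let $f$ be admissible at $\zeta$, $\operatorname{Re}\zeta=0$. For functions $\psi_j$, $j\in\mathbb Z$, with $\psi_{j+1}=-\dot\psi_j$, put $\lambda_i=e^{-\zeta t}\sum_jf_{ij}\psi_j$. The identity $fP=0$ gives $\lambda P_0=-\dot\lambda P_1$, and so

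$$\frac d{dt}(\lambda P_1z)=\lambda w.\tag{10}$$

Let $\lambda_f$ correspond to $\psi^0_j=(-t)^{-j}/(-j)!$ for $j\le0$ and $\psi_j^0=0$ for $j>0$. Suppose that $|w_i|$ has finite moments up to order $-m_i$ for $i\in I_0\cup I_-$. Then we can define

$$\Phi_f(z)=\lim_{t\to\infty}\lambda_f(t)P_1z(t)=\lambda_f(0)P_1z(0)+\int_0^\infty\lambda_fw\,dt.\tag{11}$$

Let $(\mathcal Tw)_i$ be the Taylor polynomial of $\hat w_i$ at $\zeta$, of degree $n_i$ on $I_0$ and of sufficiently high degree on $I_-$. Put $(\mathcal Tw)_i=0$ in the other rows. By (11), $\Phi_f(z)$ is the constant Laurent coefficient of $f(P_1z(0)+\mathcal Tw)$.

For a motion, this Laurent polynomial is bounded as $\pi\downarrow0$, by (5) and Lemma 2.1 i). Therefore

$$\Phi_{\pi^lf}(z)=0\quad\text{for every motion $z$ and every }l\ge1.\tag{12}$$

**Lemma 2.2:** Let $\Theta$ be smooth on $[0,\infty)$ and vanish on $[1,\infty)$, with $\Theta(0)=1$ and $(-1)^j\Theta^{(j)}\ge0$ for $0\le j\le\nu$. Let motions $z^p$ and their slacks converge locally uniformly to $z$ and $w$. Let $T_p\to\infty$ and

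$$-\frac1{T_p}\int_0^\infty\Theta'(t/T_p)\,w_1^p\,dt\to\bar r.$$

Put $\epsilon_i=1$ on $I_+$ and $\epsilon_i=(-1)^{n_i}$ on $I_0$. Then there are numbers $u_i(\zeta)$, for $i\in I_+\cup I_0$ and $\operatorname{Re}\zeta=0$, such that $u_1(0)=\bar r$ and:

i) $\Phi_f(z)+\sum_if_{i,m_i}u_i(\zeta)=0$ for every $f$ admissible at $\zeta$;

ii) if the trigonometric polynomial $K=\sum K_\zeta e^{\zeta t}$ is nonnegative, so is $\epsilon_i\sum K_\zeta u_i(\zeta)e^{\zeta t}$.

**Proof.** Put $\Theta_j=(-1)^j\Theta^{(j)}$ for $j\ge0$ and $\Theta_j(\tau)=-\int_0^\tau\Theta_{j+1}$ for $j<0$. Use $\psi^p_j(t)=T_p^{-j}\Theta_j(t/T_p)$ in (10). For $t>T_p$ the $\psi_j^p$ with $j\ge0$ vanish, so $\lambda$ is there a linear combination of the $\lambda_{\pi^lf}$, $l\ge1$. By (12),

$$\lambda(0)P_1z^p(0)+\sum_{i,j}f_{ij}\int_0^\infty\psi_j^pe^{-\zeta t}w_i^p\,dt=0.\tag{13}$$

We have $\psi^p_j\to\psi_j^0$ locally uniformly. Also $|\psi_j^p|\le|\psi_j^0|$ for $j\le0$, and $|\psi^p_j|\le CT_p^{-j}\mathbf 1_{[0,T_p]}$ for $j>0$. By Lemma 2.1 i), the integrals with $j>m_i$ converge to $\int\psi_j^0e^{-\zeta t}w_i\,dt$, and those with $j=m_i$ are bounded.

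Along a fixed free ultrafilter define

$$u_i(\zeta)=\lim_p\int_0^\infty\psi^p_{m_i}e^{-\zeta t}w^p_i\,dt-\int_0^\infty\psi^0_{m_i}e^{-\zeta t}w_i\,dt.$$

Then (13) gives i). Statement ii) is Fatou's lemma for the nonnegative functions $\tau\mapsto K(t-\tau)\,\epsilon_i\psi^p_{m_i}(\tau)w_i^p(\tau)$. $\blacksquare$

For $h\in L^\infty(0,\infty)$, let $\mathfrak M(h)$ be the infimum of the constant terms of real trigonometric polynomials that majorize $h$ on a half-line. This functional is sublinear and monotone. On a trigonometric polynomial it equals the constant term.

**Lemma 2.3:** In the situation of Lemma 2.2, suppose $z(t)=\int\eta(\tau)z^\infty(t+\tau)\,d\tau$, where $z^\infty$ is a motion and $0\le\eta\in C_c^\infty(0,\infty)$. Let $\ell$ be a linear form such that $\ell(y(0))+\mathfrak M((P(D)y)_1)\ge0$ for every motion $y$. Then $\ell(z(0))+\bar r\ge0$.

**Proof.** *Step 1: the conjugate variable.* Let $\mathcal J$ be the space of measurable vector functions whose componentwise modulus is dominated by the slack of some motion. On $\mathcal J\times L^\infty$ consider

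$$(u,h)\mapsto\inf\{\ell(y(0))+\mathfrak M(\omega_1+h):\ \omega=P(D)y\in\mathcal J,\ \omega\ge u\}.$$

This functional is sublinear, is less than $+\infty$, and vanishes at the origin by hypothesis. Hence it is finite. By the Hahn–Banach theorem it has a linear minorant $\Lambda(u)+\operatorname{Av}(h)$.

Taking $y=0$ shows that $\Lambda$ is positive and $\operatorname{Av}\le\mathfrak M$. In particular $|\operatorname{Av}(h)|\le\limsup|h|$. Taking $(u,h)=\pm(\omega,-\omega_1)$ gives $\Lambda(\omega)-\operatorname{Av}(\omega_1)=\ell(y(0))$.

Define

$$\Lambda_\infty(u)=\lim_{t\to\infty}\Lambda(u\mathbf 1_{[t,\infty)}),\qquad\Lambda_0=\Lambda-\Lambda_\infty,\qquad\beta(u)=\Lambda_\infty(u)-\operatorname{Av}(u_1).$$

Both $\Lambda_0$ and $\Lambda_\infty$ are positive, and

$$\ell(y(0))=\Lambda_0(\omega)+\beta(\omega)\quad\text{whenever }\omega=P(D)y\in\mathcal J.\tag{14}$$

We extend the linear functionals to complex functions by linearity.

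Let $y$ be defined on $[t,\infty)$ with $\omega\mathbf 1_{[t,\infty)}\in\mathcal J$. The number $\Lambda(\omega\mathbf 1_{[t,\infty)})-\operatorname{Av}(\omega_1)$ vanishes if $y(t)=0$, as we see by extending $y$ by zero. So it equals $\langle z^*(t),y(t)\rangle$ for a vector $z^*(t)$ independent of $y$. Consequently

$$\beta(\omega)=\lim_{t\to\infty}\langle z^*(t),y(t)\rangle.\tag{15}$$

Put $\|h\|_{(l)}=\sum_{j\ge0}2^{j(l+1)}\sup_{[2^j-1,\,2^{j+1}-1]}|h|$. Let $\mathcal G$ consist of the functions $u$ which vanish in the rows $I_-$, have polynomial growth in the rows $I_\infty$, and have finite norm

$$\|u\|=\sum_{I_\infty}\sup e^{-\sigma t}|u_i|+\sum_{I_+}\sup(1+t)^{1-m_i}|u_i|+\sum_{I_0}\|u_i\|_{(n_i)}.$$

By summing the motions of Lemma 2.1 ii), iii), we dominate $|u|$ by the slack of a motion whose initial value has norm at most $C\|u\|$. Hence $\mathcal G\subset\mathcal J$ and $|\Lambda(u)|\le C\|u\|$. Applying this to tails gives

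$$|\beta(u)|\le C\sum_{I_+}\limsup_{t\to\infty}t^{1-m_i}|u_i(t)|,\qquad u\in\mathcal G.\tag{16}$$

*Step 2: regularization.* We construct $\tilde z$ such that

$$\tilde w\in\mathcal G,\qquad\beta(\tilde w)\le\beta(w),\qquad\Phi_f(\tilde z)=\Phi_f(z)\ \text{ for all admissible }f.\tag{17}$$

By Lemma 2.1 i) and the smoothing, all derivatives of $w$ have polynomial growth on $U$ and decrease rapidly on $I_-$. Lemma 1.4 gives a rapidly decreasing $z_1$ with the same slack as $z$ on $I_-$. A second application gives $z'$, of polynomial growth with all derivatives, with the same slack as $z-z_1$ on $U$.

The slack $w'$ of $z'$ vanishes on $I_-$, and $w-w'$ decreases rapidly on $U$. Thus $w-w'$ is the sum of two terms. The first consists of the nonnegative components of $w$ in $I_\infty\cup I_-$. The second is an element of $\mathcal G$ for which the right side of (16) is zero. Hence $w'\in\mathcal J$ and $\beta(w')\le\beta(w)$. Taking the constant term in the expansion of (5) for $z-z'$ gives $\Phi_f(z')=\Phi_f(z)$.

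Apply Lemma 1.5 to $z'$ on all intervals $[4^j,4^{j+1}]$, $j\ge0$. Then apply it to the result on all intervals $[2\cdot4^j,2\cdot4^{j+1}]$. By the integral bounds of Lemma 2.1 i), each operation replaces a slack $\omega$ by $\chi\omega$ plus an element of $\mathcal G$, and the new slack satisfies bounds of the same kind. The product of the two functions $\chi$ vanishes for $t\ge5/4$. So the final slack is in $\mathcal G$.

Each operation preserves the state at a sequence of times tending to infinity. By (11) and (15), it preserves $\Phi_f$ and $\beta$. This proves (17).

*Step 3: finitely many frequencies.* Put $\varphi(\tau)=\beta(\tilde w(\cdot+\tau))$ for $\tau\in\mathbb R$, with $\tilde w=0$ at negative times. This function is bounded by (16). By (15) it is measurable, and

$$\varphi(\tau-\tau')=\lim_{t\to\infty}\langle z^*(t+\tau'),\tilde z(t+\tau)\rangle.$$

Every matrix $(\varphi(\tau_j-\tau_l'))$ therefore has rank at most $n+2$. Hence the translates of $\varphi$ span a finite-dimensional space. Translations act on it as a bounded measurable one-parameter group. Such a group is continuous, and its generator is diagonalizable with imaginary eigenvalues. Thus $\varphi=\sum\varphi_\zeta e^{\zeta\tau}$ is a trigonometric polynomial.

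By (16), $\beta$ on $\mathcal G$ depends only on the components in $I_+$. For these components,

$$\beta(\kappa_\delta*\tilde w)=\int_0^\infty\kappa_\delta(\tau)\varphi(-\tau)\,d\tau\ \longrightarrow\ \varphi_\zeta\qquad(\delta\downarrow0).\tag{18}$$

For the kernel truncated to $[0,R]$, the equality follows from (15) by dominated convergence, because the shifts of $\tilde w$ by at most $R$ are bounded in $\mathcal G$. The remainder is $O(e^{-\delta R})$ by (16).

*Step 4: recovery of the loss.* Fix $\zeta$ with $\operatorname{Re}\zeta=0$. Let $Y$ be $P_1\tilde z(0)+\mathcal T\tilde w$, with $u_i(\zeta)\pi^{-m_i}$ added in the rows $I_+\cup I_0$. By Lemma 2.2 i) and (17), Lemma 1.3 applies to $Y$. With the resulting $\xi$ put

$$y^\delta=[\xi]_\delta-\kappa_\delta*\tilde z,\qquad\omega^\delta=P(D)y^\delta=[P\xi]_\delta-\kappa_\delta P_1\tilde z(0)-\kappa_\delta*\tilde w.$$

Then $y^\delta(0)\to0$, and $\omega^\delta$ vanishes on $I_-$ by (8).

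On $I_\infty\cup I_+$, the functions $\omega_i^\delta$ tend to zero locally uniformly and satisfy $|\omega_i^\delta|\le C\bar w_i$, by (9). Since $\Lambda_0(\bar w\mathbf 1_{[t,\infty)})\to0$ as $t\to\infty$, their contribution to $\Lambda_0(\omega^\delta)$ tends to zero.

On $I_0$, formula (8) gives

$$\omega_i^\delta=\big(\epsilon_iu_i(\zeta)+O(\delta)\big)\delta^{n_i}\kappa_\delta+\big\{(\mathcal T\tilde w)_i(\zeta-\delta)\,\kappa_\delta-\kappa_\delta*\tilde w_i\big\}.$$

Write $l=n_i$ and note that $\|\delta^l\kappa_\delta\|_{(l)}\le C$. We claim that the term in braces tends to zero in $\|\cdot\|_{(l)}$. After factoring out $e^{\zeta t}$ we may take $\zeta=0$. First replace $\tilde w_i$ by a function $h$ with $|h|\le\mathbf 1_{[0,R]}$, $R\ge1$. The term becomes

$$\delta e^{-\delta t}\Big(\int_0^R\sum_{j\le l}\frac{(\delta\tau)^j}{j!}h\,d\tau-\int_0^{\min\{t,R\}}e^{\delta\tau}h\,d\tau\Big).$$

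If $\delta R\le1$, its modulus is at most $C\delta R$ for $t\le R$, and at most $CR(\delta R)^{l+1}\delta e^{-\delta t}$ for $t>R$. If $\delta R>1$, its modulus is at most $CR(\delta R)^l\delta e^{-\delta t}+e^{1-t/R}$. So its norm is at most $C\min\{1,\delta R\}R^{l+1}$. Summation over the dyadic pieces of $\tilde w_i$ and dominated convergence prove the claim.

In particular $\omega^\delta\in\mathcal G$. Define vector functions, zero in the rows not mentioned, by

$$G_i^\zeta=u_i(\zeta)e^{\zeta t}\frac{t^{m_i-1}}{(m_i-1)!}\quad(i\in I_+),\qquad H_i^{\zeta,\delta}=\epsilon_iu_i(\zeta)e^{\zeta t}\delta^{n_i+1}e^{-\delta t}\quad(i\in I_0).$$

Apply (14) to $y^\delta$. With (9), (16) and (18) this gives

$$\varphi_\zeta=\beta(G^\zeta)+\Lambda_0(H^{\zeta,\delta})+o(1)\qquad(\delta\downarrow0).$$

Multiply by the coefficients $K_\zeta$ of a nonnegative trigonometric polynomial with $K_0=1$, and sum. By Lemma 2.2 ii), the functions $\sum K_\zeta G^\zeta$ and $\sum K_\zeta H^{\zeta,\delta}$ are nonnegative. Therefore

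$$\sum K_\zeta\varphi_\zeta\ge-\operatorname{Av}\Big(\sum K_\zeta u_1(\zeta)e^{\zeta t}\Big)=-\bar r.$$

Bochner–Fejér kernels [15] are such polynomials, and their coefficients can be made arbitrarily close to $1$ on any given finite set of frequencies. Hence $\beta(\tilde w)=\varphi(0)\ge-\bar r$. By (14) and (17),

$$\ell(z(0))\ge\beta(w)\ge\beta(\tilde w)\ge-\bar r.\qquad\blacksquare$$

**Proof of Theorem 2.1.** Let $\gamma^+(x_0)$ be the infimum of $\mathfrak M(g(x,\dot x))$ over the trajectories from $x_0$. A nonincreasing probability density is a mixture of uniform densities on intervals $[0,T]$. Hence

$$\limsup_{T\to\infty}V_T^k\le\gamma,\qquad\limsup_{\delta\downarrow0}V_\delta\le\gamma,\qquad\gamma\le\gamma^+.$$

The function $\gamma^+$ is finite and convex on $M$. At $x_0\in\operatorname{ri}M$ it has an exact affine minorant $\alpha+\langle x^*,x\rangle$. The form $\ell(x,\theta,v)=-\alpha\theta-\langle x^*,x\rangle$ satisfies the hypothesis of Lemma 2.3. For motions with $\theta>0$ this follows by scaling. For $\theta=0$, add a small multiple of a motion with $\theta=1$ and pass to the limit.

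Let $r_0=\liminf V_T^k(x_0)$. Choose $T_p\to\infty$ and trajectories $x^p$ from $x_0$ with $I^k_{T_p}(x^p)\to r_0$. A subsequence of the motions $(x^p,1,\int_0^tg(x^p,\dot x^p))$ converges locally uniformly to a motion $z^\infty$. Average these motions over forward shifts, using a fixed smooth probability density supported in $(0,\varepsilon)$. The resulting motions $z^p$ converge locally uniformly together with their slacks. Their limit satisfies $z(0)=(x_0,1,0)+O(\varepsilon)$.

Take a smooth probability density $\eta_1$ supported in $(1-\varepsilon,1)$ and put

$$\Theta(\tau)=\int(1-\tau/b)_+^k\,\eta_1(b)\,db.$$

This function is smooth, and $(-1)^j\Theta^{(j)}\ge0$ for $j\le k+1$. In both cases of the theorem $k+1\ge\nu$. Passing to a subsequence, we are in the situation of Lemmas 2.2 and 2.3. The smoothing changes the weighted cost by $O(1/T_p)$, so

$$|\bar r-r_0|\le\int_0^1\big|\Theta'(\tau)+k(1-\tau)^{k-1}\big|\,d\tau.$$

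The right side tends to zero with $\varepsilon$. Lemma 2.3 now gives $r_0\ge\gamma^+(x_0)$. Thus $\lim V_T^k(x_0)=\gamma(x_0)=\gamma^+(x_0)$.

For every trajectory,

$$\delta\int_0^\infty e^{-\delta t}g\,dt=\int_0^\infty I_T^k\,\frac{\delta^{k+1}T^ke^{-\delta T}}{k!}\,dT.$$

The probability density on the right moves to infinity as $\delta\downarrow0$. Hence $\liminf V_\delta(x_0)\ge\gamma(x_0)$.

All the value functions are convex, so the convergence is uniform on compact subsets of $\operatorname{ri}M$ [14, Theorem 10.8]. The last assertion of the theorem follows from $\gamma(x_0)=\gamma^+(x_0)$. $\blacksquare$

**Remark 2.1.1:** The proof works for every $k\ge\max\{1,\nu-1\}$. No assertion is made about smaller $k$ or about the relative boundary of $M$.

# 3 Duality.

Let $g$ be polyhedral with $0\le g\le1$ on $Z$, and keep the representation (7). An asterisk on a matrix denotes transposition. Consider rational vectors $\lambda(s)$, regular at $0$, such that

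$$A^*\lambda(s)=sB^*\lambda(s),\qquad\lambda(s)\ge0\ \text{ for small }s>0,\qquad\lambda_i=0\ \text{ for }i\in I_\infty.\tag{19}$$

The first condition says that $x^*(t)=e^{-st}B^*\lambda(s)$ solves the polyhedral conjugate system of [1, Section 4] with multiplier $e^{-st}\lambda(s)$. The last excludes the constraints whose slack can grow exponentially.

Let $\Pi$ be the set of the values $\lambda(0)$. The dual problem is

$$-\langle\lambda,d\rangle\to\sup,\qquad\lambda\in\Pi,\quad\langle\lambda,c\rangle=1.\tag{20}$$

**Theorem 3.1:** Assume (H1) and $M\neq\emptyset$, and let $g$ be polyhedral with $0\le g\le1$ on $Z$. Then $\Pi$ is a polyhedral cone, problem (20) has a solution, and its value $\gamma_0$ equals $\min_M\gamma$. There is a quasi-polynomial trajectory along which $g\le\gamma_0$ at all times.

**Proof.** Order $\mathbb R(s)$ by the sign just to the right of $0$. Conditions (19) and $\sum\lambda_i\le1$ define a polytope over this field. The values of its finitely many vertices at $0$ generate $\Pi$.

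For a trajectory put $r=g(x,\dot x)$, and let $w$ be the slack in (7). By Lemma 2.1 and analytic continuation, for small $s>0$,

$$0\le s\langle\lambda(s),\hat w(s)\rangle=\langle\lambda(s),c\rangle\,s\hat r(s)+\langle\lambda(s),d\rangle-s\langle B^*\lambda(s),x(0)\rangle.$$

Let $r^0$ be a limit point of $s\hat r(s)$ as $s\downarrow0$. It does not exceed the upper long-run average of $r$, and

$$\langle\lambda,c\rangle r^0+\langle\lambda,d\rangle\ge0,\qquad\lambda\in\Pi.\tag{21}$$

Hence $\gamma_0\le\inf_M\gamma$. The unit vector of the row $r\ge0$ is feasible in (20), so this linear program has a solution.

Append the row $\gamma_0\theta-\dot v$ to $P$. Apply Lemma 1.1 i) to $U$ together with this row, with $\mu=0$, $l=1$, and $i$ the row $\theta$.

Suppose the second alternative holds. Let $\lambda(s)$ be the part of the relation belonging to (7), and let $f_\theta$, $f_*$ be its entries in the row $\theta$ and the new row. Then $\lambda(s)$ satisfies (19). The columns of $v$ and $\theta$ give

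$$\langle\lambda(0),c\rangle=f_*(0)\ge0,\qquad\langle\lambda(0),d\rangle+\gamma_0f_*(0)=-f_\theta(0)<0.$$

For $f_*(0)>0$ this contradicts the maximality of $\gamma_0$. For $f_*(0)=0$ it contradicts (21).

Thus there is a polynomial $z$ with constant $\theta\ge1$ such that $w_U\ge0$ and $\dot v\le\gamma_0\theta$ for large $t$. Take a quasi-polynomial motion with positive leading exponents on $I_\infty$, and add its terms with positive exponents to $z$. They contribute nothing to the rows of $U$. After a shift and division by $\theta$ we obtain the required trajectory. $\blacksquare$

# 4 Examples on the assumptions and on the dual problem.

**Example 4.1: the bound $k\ge n$ is sharp.** Consider

$$\xi^{(n)}=u,\qquad|u|\le1,\qquad\xi\ge0,\qquad g=u,$$

with state $(\xi,\dots,\xi^{(n-1)})$. Let all coordinates of $x_0$ be positive, so that $x_0\in\operator{int}M$. A negative upper average of $u$ would force $\xi\to-\infty$. Hence $\gamma(x_0)=0$.

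For $1\le k<n$ choose $0\le\psi\in C_c^\infty(0,\infty)$ with $|\psi^{(n)}|\le1$ and $\psi^{(n-k)}(1)<0$. Add $T^n\psi(t/T)$ to the trajectory with $u=0$. This gives

$$V_T^k(x_0)\le k!\,\psi^{(n-k)}(1)<0\qquad\text{for all }T.$$

In particular, already for $n=2$ the ordinary averages $V_T^1$ need not converge to $\gamma$, although $V_\delta$ does.

**Example 4.2: an unbounded cost.** We use the dynamics of the counterexample in [5], with a convex cost:

$$\dot x_1=x_2,\qquad\dot x_2\in[0,1],\qquad F=\mathbb R^2,\qquad g=x_1^2.$$

Let $x_1(0)<0$, $x_2(0)<0$ and $b=-x_1(0)+x_2(0)^2/2$. A finite long-run cost requires $x_2\le0$ at all times, so $\gamma(x_0)=b^2$.

For the discounted problem, accelerate at the maximal rate until $x_2=b\delta/2$, and keep this velocity. Then

$$\limsup_{\delta\downarrow0}V_\delta(x_0)\le b^2\int_0^\infty(1-\tau/2)^2e^{-\tau}d\tau=\frac{b^2}2<\gamma(x_0).$$

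**Example 4.3: uniform continuity and polyhedrality.** Let $x_0=(1,0)\in\operatorname{int}M$ in the problem

$$\dot x_1=1,\qquad\dot x_2=u\in[0,1],\qquad x_1\ge0,\quad x_2\le1,\qquad g=\max\{0,1-\sqrt{x_1u}\}.$$

This cost is convex, bounded and continuous. Since $\int_0^\infty u\,dt\le1$, the Cauchy–Schwarz inequality on distant tails gives $\int_0^T\sqrt{x_1u}\,dt=o(T)$. Hence $\gamma(x_0)=1$.

Take $u=1/x_1$ while $1/\delta\le x_1\le2/\delta$, and $u=0$ otherwise. This control is admissible because $\ln2<1$. It gives $\limsup V_\delta(x_0)\le1-e^{-1}+e^{-2}<1$.

Now add a state $x_3$ with $g\le\dot x_3\le1$ and take $\dot x_3$ as the cost. The same failure then occurs with a bounded linear cost and a closed convex, nonpolyhedral $Z$.

**Example 4.4: construction of the dual problem.** For $\alpha\ne0$ let

$$\dot x_1=\alpha x_1,\qquad\dot x_2=x_1-u,\qquad0\le u\le1,\qquad x_2\ge0,\qquad g=1-u.$$

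Every equilibrium has cost $1$. Give the slacks $x_2$ and $r-1+x_1-\dot x_2$ the multipliers $s$ and $1$. Give the two slacks $\pm(\dot x_1-\alpha x_1)$ nonnegative multipliers with difference $1/(\alpha-s)$. These multipliers satisfy the first two conditions in (19) and have objective value $1$.

For $\alpha<0$ the set $I_\infty$ is empty, so they solve (20) and $\gamma\equiv1$. For $\alpha>0$ the constraint $x_2\ge0$ belongs to $I_\infty$, and the last condition in (19) excludes them. Indeed, the trajectory with $x_1=e^{\alpha t}$ and $u=1$ has cost zero.
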